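# ON THE CONVERGENCE OF DOUBLE SPLITTINGS OF TYPE II UNDER LINEAR CONE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=P-R-S$ be a double splitting. Shekhar, Mishra and Mishra (2022) proved that, if $RP^{-1}$ and $SP^{-1}$ leave a proper cone $K$ invariant, then the two-step scheme converges exactly when the one-step scheme of $A=P-(R+S)$ does. We determine all systems of lower bounds $(\alpha R+\beta S)P^{-1}\ge_K\gamma I$, with $\alpha,\beta\ge0$, that guarantee this equivalence for every proper cone in every dimension. The criterion consists of two elementary conditions and an explicit inequality for the parabolas lying in the plane region defined by the bounds. When it fails, there is a counterexample on the three-dimensional ice cream cone. The bounds may differ from one extreme ray of $K$ to another. For example, it suffices that each extremal $x$ of $K$ admits $\tau\in[0,1)$ with $RP^{-1}x\ge_K\frac{4\tau}{1+\tau}x$ and $SP^{-1}x\ge_K-\tau x$. This constant is best possible, and $\tau=0$ gives the earlier theorem. We also solve the same problem for nonnegative orthants, where the answer is different.

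**Keywords:** linear system; iterative method; proper cone; double splitting; $K$-monotone matrix; convergence theorem

**MSC 2020:** 65F10, 15B48

## 1. Introduction

Let $A$ be a real nonsingular matrix of order $n$, and suppose that the system $Ax=\mathbf b$ is to be solved iteratively. A double splitting $A=P-R-S$, with $P$ nonsingular, leads to the scheme of Woźnicki [16],

$$x^{k+1}=P^{-1}Rx^k+P^{-1}Sx^{k-1}+P^{-1}\mathbf b,\qquad k=1,2,\dots \tag{1.1}$$

Put

$$W=\begin{pmatrix}P^{-1}R&P^{-1}S\\ I&O\end{pmatrix},\qquad H=P^{-1}(R+S).$$

The scheme converges for all starting vectors precisely when $\varrho(W)<1$, while $H$ is the iteration matrix of the single splitting $A=P-(R+S)$. We ask under which sign conditions

$$\varrho(W)<1\iff\varrho(H)<1. \tag{1.2}$$

Entrywise nonnegative double splittings were studied by Shen and Huang [12] and by Song and Song [13]. Hou [5] and Wang [15] replaced the orthant by a proper cone $K$, assuming that $P^{-1}R$ and $P^{-1}S$ are $K$-nonnegative. Shekhar, Mishra and Mishra [10, Theorem 3.1] proved (1.2) for *double $K$-weak splittings of type II*, defined by

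$$RP^{-1}\ge_K0,\qquad SP^{-1}\ge_K0. \tag{1.3}$$

They deduced a characterization of $K$-monotone matrices [10, Theorem 3.3]. They also showed that a convergent splitting satisfying (1.3) has $\varrho(W)\ge\varrho(H)$, so that the second step never improves the convergence factor.

Related results exist for operator polynomials [6], [4], delay systems [11], [3] and transfer functions [14], again under cone invariance. For the orthant, the positively dominated systems of Rantzer [7, Theorem 10] allow some negative coefficients, by comparing moduli entry by entry. A general cone has no entries to compare, and we shall see that some bounds which suffice for all orthants fail for other cones. To our knowledge, the bounds that guarantee (1.2) have not been determined before.

This article has three aims:

(i) to characterize the systems of lower bounds $(\alpha R+\beta S)P^{-1}\ge_K\gamma I$, $\alpha,\beta\ge0$, that guarantee (1.2) for all proper cones (Theorem 3.2);

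(ii) to show that a different such system may be used on each extreme ray of $K$ (Theorem 3.1), and to extend the characterization of $K$-monotonicity accordingly when $P^{-1}\ge_K0$ (Corollary 3.1);

(iii) to obtain explicit conditions with best possible constants (Theorem 3.3), and the corresponding characterization for orthants (Theorem 3.4).

Our main tool is a maximum modulus argument in the manner of Geršgorin. It reduces every eigenvalue of $W$ to a problem on the ice cream cone in $\mathbb R^3$. Its use of complex vectors attached to a real cone is close in spirit to the complexification of Rugh [8]. The estimate in Lemma 3.6 is a domination argument of the kind used in [7] and [14].

Section 2 collects notation and auxiliary facts. Section 3 contains the main results. Section 4 gives examples, including a covered splitting with $\varrho(W)<\varrho(H)$, and Section 5 concludes.

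## 2. Preliminaries

A proper cone $K\subseteq\mathbb R^n$ is a closed, pointed, convex cone with nonempty interior. Its dual is $K^*=\{f:\ f^\top x\ge0\text{ for all }x\in K\}$. We write $x\ge_Ky$ if $x-y\in K$, and $M\ge_KN$ if $(M-N)K\subseteq K$. The matrix $A$ is $K$-monotone if $A^{-1}\ge_K0$. An *extremal* of $K$ is a nonzero vector on an extreme ray of $K$. Every vector of $K$ is a finite sum of extremals. The ice cream cone is

$$K_n=\{x\in\mathbb R^n:\ (x_1^2+\dots+x_{n-1}^2)^{1/2}\le x_n\},$$

and $e_1,\dots,e_n$ is the standard basis.

For a double splitting we always write

$$B=RP^{-1},\qquad C=SP^{-1},\qquad T=B+C.$$

Then $A=(I-T)P$ and $\varrho(T)=\varrho(H)$. Moreover,

$$\det(\lambda I-W)=\det(\lambda^2I-\lambda P^{-1}R-P^{-1}S)=\det(\lambda^2I-\lambda B-C). \tag{2.1}$$

**Lemma 2.1** ([1, Theorem 1.3.2], [15, Lemma 2]). *Let $M\ge_K0$. Then $\varrho(M)$ is an eigenvalue of $M$ with an eigenvector in $K$. Also, $\varrho(M)<r$ if and only if $(rI-M)^{-1}$ exists and is $K$-nonnegative.*

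A matrix $M$ is *cross-positive* on $K$ if $f^\top Mx\ge0$ whenever $x\in K$, $f\in K^*$ and $f^\top x=0$. Every $K$-nonnegative matrix is cross-positive.

**Lemma 2.2** ([9, Section 5]). *If $M$ is cross-positive on $K$, then the largest real part of the eigenvalues of $M$ is itself an eigenvalue.*

We call a polynomial *stable* if all its zeros lie in the open unit disc. For real $b,c$, it is classical that

$$z^2-bz-c\text{ is stable}\iff c>-1,\quad b+c<1,\quad c-b<1. \tag{2.2}$$

For a real polynomial $X(t)=X_0+X_1t+X_2t^2$ and $\zeta\in\mathbb C$, put

$$X^\#(\zeta)=X_0+X_1\operatorname{Re}\zeta+X_2|\zeta|^2 .$$

This expression is linear in $X$.

**Lemma 2.3.** *If $X\ge0$ on $\mathbb R$, then $|X(\zeta)|\le X^\#(\zeta)$ for all $\zeta\in\mathbb C$.*

*Proof.* Write $\zeta=m+is$ and $X(m+st)=Y_0+Y_1t+Y_2t^2$. Then $Y_0,Y_2\ge0$ and $Y_1^2\le4Y_0Y_2$. Hence $|X(\zeta)|=|Y_0-Y_2+iY_1|\le Y_0+Y_2=X^\#(\zeta)$. ∎

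The next lemma is the Schur–Cohn test in degree two. We include a proof because we need its boundary case.

**Lemma 2.4.** *Let $q(\zeta)=q_0+q_1\zeta+q_2\zeta^2$ have complex coefficients, with $q_0\ne0$. If $q$ has no zero in the open unit disc, then*

$$|q_0|^2-|q_2|^2\ge|\bar q_0q_1-q_2\bar q_1|. \tag{2.3}$$

*The converse holds unless $q_1\ne0$ and $\bar q_0q_1=q_2\bar q_1$.*

*Proof.* Write $q=q_0(1-\xi_1\zeta)(1-\xi_2\zeta)$. Expansion gives

$$(|q_0|^2-|q_2|^2)^2-|\bar q_0q_1-q_2\bar q_1|^2=|q_0|^4(1-|\xi_1|^2)(1-|\xi_2|^2)\,|1-\xi_1\bar\xi_2|^2 .$$

Thus $|\xi_1|,|\xi_2|\le1$ implies (2.3).

Suppose that (2.3) holds and $|\xi_1|>1$. Since $|\xi_1\xi_2|\le1$, we have $|\xi_2|<1$, and the identity forces $\xi_1\bar\xi_2=1$. Both sides of (2.3) then vanish, and $q_1=-q_0(\xi_1+\xi_2)\ne0$. ∎

## 3. Main results

We first represent a system of lower bounds by a subset of the plane.

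**Definition 3.1.** A *region* is a nonempty set $\Omega\subseteq\mathbb R^2$ defined by a finite or infinite family of inequalities $\alpha b+\beta c\ge\gamma$ with $\alpha,\beta\ge0$. Equivalently, $\Omega$ is nonempty, closed and convex, and $\Omega+\mathbb R^2_+\subseteq\Omega$.

A double splitting *satisfies $\Omega$ at* $x\in K\setminus\{0\}$ if

$$(f^\top Bx,\ f^\top Cx)\in\Omega\quad\text{for all }f\in K^*\text{ with }f^\top x=1. \tag{3.1}$$

It is *of class $(K,\Omega)$* if it satisfies $\Omega$ at every extremal of $K$.

The vectors $f$ with $f^\top x>0$ are dense in $K^*$. Hence (3.1) says that $(\alpha B+\beta C)x\ge_K\gamma x$ for each defining inequality. Class $(K,\Omega)$ therefore means that

$$(\alpha R+\beta S)P^{-1}\ge_K\gamma I$$

for each of them. In particular, (1.3) describes the class $(K,\mathbb R^2_+)$.

**Definition 3.2.** A *quadratic curve in $\Omega$* is a pair of real polynomials

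$$b(t)=b_0+b_1t+b_2t^2,\qquad c(t)=c_0+c_1t+c_2t^2$$

with $(b(t),c(t))\in\Omega$ for all real $t$. It is a *test parabola* if

$$b(t)+c(t)=1-\delta(1-t^2)\quad\text{for some }\delta>0 .$$

The degenerate case $c_1=0$, which describes a half-line, is included. A test parabola *passes* if

$$c_0>-1,\qquad c_0-b_0<1, \tag{3.2}$$

and, for all $y\in[0,4]$,

$$(b_0+b_2)(b_0+c_2)+c_0y\ \ge\ |c_1|\sqrt{(b_0+c_2)^2+(c_0+b_2)y}. \tag{3.3}$$

The region $\Omega$ is *admissible* if the following conditions hold:

(A1) $b+c\ge0$ on $\Omega$;

(A2) $\Omega$ contains no half-line along which $b\to-\infty$;

(A3) every test parabola in $\Omega$ passes.

### 3.1. Convergence of double splittings of class $(K,\Omega)$

For a quadratic curve and $\zeta\in\mathbb C$, put $\Phi_\zeta(z)=z^2-b(\zeta)z-c(\zeta)$. The first lemma explains (3.3). Its proof also shows that the radicand there is nonnegative.

**Lemma 3.1.** *For a test parabola the following are equivalent:*

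(a) *it passes;*

(b) *(3.2) holds, and $\Phi_\zeta(z)\ne0$ whenever $|z|=1$ and $|\zeta|<1$;*

(c) *$\Phi_\zeta$ is stable whenever $|\zeta|<1$.*

*Proof.* Since $b_0+c_0<1$, condition (3.2) says that $\Phi_0$ is stable. The zeros of $\Phi_\zeta$ depend continuously on $\zeta$ and the disc is connected, so (b) and (c) are equivalent.

To compare (a) and (b), assume (3.2). We have $\Phi_\zeta(1)=\delta(1-\zeta^2)\ne0$ for $|\zeta|<1$. Now let $|z|=1$ and $z\ne1$, and put $k=z/(z-1)$ and $y=|1+z|^2$. Then

$$\frac{\Phi_\zeta(z)}{z-1}=q_0+q_1\zeta+q_2\zeta^2,\qquad q_0=z+c_0+\delta k,\quad q_1=c_1,\quad q_2=c_2-\delta k .$$

Here $q_0\ne0$, because $\Phi_0$ is stable.

Set $d_1=c_0+c_2$ and $d_2=c_0+b_2$. From $b_2+c_2=\delta$ and $b_0+c_0=1-\delta$ we obtain

$$1-d_1=b_0+b_2,\qquad 1-d_2=b_0+c_2,\qquad d_1+d_2-\delta=2c_0 .$$

Also $k+\bar k=1$ and $\operatorname{Re}[(k-\bar k)\bar z]=-y/2$. Thus $q_0-\bar q_2=z+d_2$ and $q_0+\bar q_2=z+d_1+\delta(k-\bar k)$. Consequently,

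$$|q_0|^2-|q_2|^2=\operatorname{Re}\big[(q_0+\bar q_2)(\bar z+d_2)\big]=(1-d_1)(1-d_2)+c_0y,$$

$$|\bar q_0q_1-q_2\bar q_1|=|c_1|\,|z+d_2|=|c_1|\sqrt{(1-d_2)^2+d_2y}.$$

So (2.3) is exactly (3.3).

If $z$ is not real, then $z+d_2\ne0$, and the exceptional case of Lemma 2.4 cannot occur. Hence (3.3) holds on $(0,4)$ if and only if $\Phi_\zeta(z)\ne0$ for all nonreal $z$ of modulus one and all $|\zeta|<1$.

By continuity, (3.3) extends from $(0,4)$ to $[0,4]$. The reciprocal zeros $\xi_1,\xi_2$ from the proof of Lemma 2.4 depend continuously on $z\ne1$, so the absence of zeros in $|\zeta|<1$ extends to $z=-1$. ∎

The next lemma attaches a quadratic curve to each eigenvalue of $W$.

**Lemma 3.2.** *Let $T\ge_K0$ and $\varrho(H)<r$, and let $\lambda$ be an eigenvalue of $W$. There are an extremal $x$ of $K$ and real polynomials $b(t),c(t)$ of degree at most two such that*

$$\Phi_i(\lambda)=0,\qquad (b+c)^\#(i)<r,$$

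*and $(b(t),c(t))$ is a quadratic curve in every region that the splitting satisfies at $x$.*

*Proof.* Take $f_0\in\operatorname{int}K^*$ and put

$$f^\top=f_0^\top(rI-T)^{-1}=\sum_{j\ge0}r^{-j-1}f_0^\top T^j .$$

Then $f\in\operatorname{int}K^*$, and $f^\top Tx<rf^\top x$ for all $x\in K\setminus\{0\}$. By (2.1) there is a nonzero $g\in\mathbb C^n$ with

$$g^\top(\lambda^2I-\lambda B-C)=0 .$$

On the compact convex set $\{x\in K:\ f^\top x=1\}$, the convex function $|g^\top x|$ attains its maximum at an extreme point $x$. This point is an extremal of $K$. The maximum is positive, because $K$ spans $\mathbb R^n$. After multiplying $g$ by a complex scalar, we have

$$g^\top x=f^\top x=1,\qquad |g^\top x'|\le f^\top x'\quad\text{for all }x'\in K .$$

Define the vector polynomial

$$F(t)=\tfrac12(1+t^2)f+\tfrac14(1-it)^2g+\tfrac14(1+it)^2\bar g ,$$

which has real coefficients. For real $t$ and $x'\in K$,

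$$2F(t)^\top x'=(1+t^2)f^\top x'+\operatorname{Re}\big[(1-it)^2g^\top x'\big]\ge0 .$$

Hence $F(t)\in K^*$, and the same formula gives $F(t)^\top x=1$. Put

$$b(t)=F(t)^\top Bx,\qquad c(t)=F(t)^\top Cx .$$

By (3.1), this curve lies in every region satisfied at $x$.

Since $F(i)=g$, we get $\Phi_i(\lambda)=g^\top(\lambda^2I-\lambda B-C)x=0$. Finally, the constant and quadratic coefficients of $F$ add up to $f$. Therefore $(b+c)^\#(i)=f^\top Tx<r$. ∎

Conversely, every quadratic curve can be realized on $K_3$. For $w\in\mathbb C$ and $s\in\mathbb R$, let

$$M(w,s)=\begin{pmatrix}\operatorname{Re}w&-\operatorname{Im}w&0\\ \operatorname{Im}w&\operatorname{Re}w&0\\0&0&s\end{pmatrix}.$$

This matrix has eigenvalues $w,\bar w,s$, and $(1,-i,0)^\top$ is an eigenvector for $w$. It is $K_3$-nonnegative if and only if $|w|\le s$. Note that $I=M(1,1)$.

**Lemma 3.3.** *Let $\Omega$ satisfy (A1). Let $(b(t),c(t))$ be a quadratic curve in $\Omega$, and let $\zeta\in\mathbb C$ satisfy $(b+c)^\#(\zeta)<1$. Then*

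$$P=I,\qquad R=M\big(b(\zeta),b^\#(\zeta)\big),\qquad S=M\big(c(\zeta),c^\#(\zeta)\big)$$

*define a double splitting of class $(K_3,\Omega)$ with $\varrho(H)=(b+c)^\#(\zeta)$. The zeros of $\Phi_\zeta$ are eigenvalues of its matrix $W$.*

*Proof.* For each defining inequality of $\Omega$, the polynomial $X=\alpha b+\beta c-\gamma$ is nonnegative on $\mathbb R$. Lemma 2.3 gives

$$\alpha R+\beta S-\gamma I=M\big(X(\zeta),X^\#(\zeta)\big)\ge_{K_3}0 .$$

Applied to $b+c$, the same lemma gives the value of $\varrho(H)$. In particular, $A=I-H$ is nonsingular. The last assertion follows from (2.1) and the eigenvector $(1,-i,0)^\top$. ∎

We can now prove the two implications in (1.2).

**Lemma 3.4.** (i) *Suppose that at every extremal of $K$ the splitting satisfies some region with properties (A1) and (A3). Then $T\ge_K0$, and $\varrho(H)<1$ implies $\varrho(W)<1$.*

(ii) *If $T\ge_K0$ and $B$ is cross-positive on $K$, then $\varrho(W)<1$ implies $\varrho(H)<1$.*

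*Proof.* (i) By (A1), $T$ maps every extremal into $K$, so $T\ge_K0$. Let $\varrho(H)<1$ and let $\lambda$ be an eigenvalue of $W$. Apply Lemma 3.2 with $r=1$, and let $\Omega$ be the region given at the resulting extremal.

The polynomial $h=b+c$ is nonnegative on $\mathbb R$, so its coefficient $h_2$ of $t^2$ is nonnegative. Add $\eta(1+t^2)$ to $b(t)$, with $\eta>0$ small. This keeps the curve in $\Omega$, leaves $\Phi_i$ unchanged and preserves $h^\#(i)<1$. We may therefore assume that $h_2>0$.

Write $h(t)=1+h_2\big((t-m)^2-\sigma\big)$ with real $m$ and $\sigma$. The inequality $h^\#(i)<1$ reads $\sigma>1+m^2$. The substitution $t\mapsto m+\sqrt\sigma\,t$ turns the curve into a test parabola with $\delta=h_2\sigma$. The parameter value $i$ corresponds to $\zeta=(i-m)/\sqrt\sigma$, and $|\zeta|<1$. By (A3) and Lemma 3.1, $|\lambda|<1$.

(ii) Suppose that $\varrho(T)\ge1$. For $0\le t\le1$, the matrix

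$$tB+t^2C=t(1-t)B+t^2T$$

is cross-positive. The largest real part of its eigenvalues is continuous in $t$. It equals $0$ at $t=0$ and $\varrho(T)$ at $t=1$, so it equals $1$ for some $t\in(0,1]$. By Lemma 2.2, $\det(I-tB-t^2C)=0$. By (2.1), $1/t\ge1$ is an eigenvalue of $W$. ∎

The following lemma shows that (A1) and (A2) cannot be omitted.

**Lemma 3.5.** *Let $n\ge2$. If a region $\Omega$ violates (A1) or (A2), then (1.2) fails for some double splitting of class $(K_n,\Omega)$ with $P=I$.*

*Proof.* Suppose that (A1) fails. Then $\Omega$ meets the strip $-1<b+c<0$ in a set with nonempty interior. Choose a point $(b,c)$ of this set with $1+b+c\ne1-c-|b|$.

Let $J=\operatorname{diag}(-1,\dots,-1,1)$, which is $K_n$-nonnegative. For $s\ge0$, the splitting with $R=bI+sJ$ and $S=cI$ is of class $(K_n,\Omega)$. Here $\varrho(H)<1$ if and only if $s<1+b+c$. By (2.2), $\varrho(W)<1$ if and only if $c>-1$ and $s<1-c-|b|$. These conditions disagree for all $s$ in an interval of positive length. We choose $s$ in this interval so that $A$ is nonsingular.

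Now suppose that (A1) holds and (A2) fails. Then $\Omega$ contains a half-line with direction $(-a,1)$ for some $a>0$, so every defining inequality has $\beta\ge a\alpha$. Discarding those with $\alpha=\beta=0$, we may assume that $\beta=1$ and $0\le\alpha\le1/a$. Evaluation at one fixed point of $\Omega$ shows that all the numbers $\gamma$ have a common upper bound $\gamma_0$. Put

$$R=s(e_1e_n^\top-e_ne_1^\top),\qquad S=s^2e_ne_n^\top .$$

As $s\to\infty$, the matrix $s^{-2}(\alpha R+S-\gamma_0I)$ tends to $e_ne_n^\top$, uniformly in $\alpha$. The limit maps $K_n\setminus\{0\}$ into $\operatorname{int}K_n$, so by compactness all sufficiently close matrices are $K_n$-nonnegative. Thus the splitting is of class $(K_n,\Omega)$ for large $s$.

Direct computation gives $\det(\lambda^2I-\lambda R-S)=\lambda^{2n}$. Hence $\det A=1$ and $\varrho(W)=0$. On the other hand, $\varrho(H)\ge(\operatorname{tr}H)/n=s^2/n>1$ for large $s$. ∎

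Our first theorem replaces (1.3) by a condition that is checked on each extreme ray separately.

**Theorem 3.1.** *Let $A=P-R-S$ be a double splitting and let $K$ be a proper cone. Suppose that, at every extremal $x$ of $K$, the splitting satisfies some admissible region $\Omega_x$, which may depend on $x$. Then $\varrho(W)<1$ if and only if $\varrho(H)<1$.*

*Proof.* By Lemma 3.4, it is enough to show that $B$ is cross-positive. Let $x\in K$ and $f\in K^*$ satisfy $f^\top x=0$. If $x$ is written as a sum of extremals, then $f$ annihilates each of them. So we may assume that $x$ is an extremal.

Choose $f_0\in K^*$ with $f_0^\top x=1$, and apply (3.1) to $f_0+sf$ for $s\ge0$. The resulting points lie in $\Omega_x$, depend affinely on $s$, and have first coordinate $f_0^\top Bx+sf^\top Bx$. By (A2), $f^\top Bx\ge0$. ∎

The second theorem shows that no further region can be allowed.

**Theorem 3.2.** *For a region $\Omega$ the following are equivalent:*

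(a) *$\Omega$ is admissible;*

(b) *(1.2) holds for every $n$, every proper cone $K\subseteq\mathbb R^n$ and every double splitting of class $(K,\Omega)$;*

(c) *(1.2) holds for every double splitting of class $(K_3,\Omega)$ with $P=I$.*

*Proof.* Theorem 3.1 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate.

Assume (c). Lemma 3.5 gives (A1) and (A2). Consider a test parabola in $\Omega$, and let $|\zeta|<1$. Then

$$(b+c)^\#(\zeta)=1-\delta(1-|\zeta|^2)<1 .$$

The splitting of Lemma 3.3 has $\varrho(H)<1$, so $\varrho(W)<1$ by (c). Hence $\Phi_\zeta$ is stable. By Lemma 3.1, the parabola passes. ∎

The characterizations in [10, Theorems 3.3 and 3.5] now extend to these splittings. The argument for the single splitting is the standard one; see [2].

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, the conditions*

$$\varrho(W)<1,\qquad PA^{-1}\ge_K0,\qquad (R+S)A^{-1}\ge_K-I$$

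*are equivalent. If also $P^{-1}\ge_K0$, they hold if and only if $A$ is $K$-monotone.*

*Proof.* We have $T\ge_K0$ and $PA^{-1}=(I-T)^{-1}=I+(R+S)A^{-1}$. The first assertion follows from Lemma 2.1 and Theorem 3.1.

Let $P^{-1}\ge_K0$. If $\varrho(T)<1$, then $A^{-1}=P^{-1}(I-T)^{-1}\ge_K0$. Conversely, let $A^{-1}\ge_K0$, and take $x\in K\setminus\{0\}$ with $Tx=\varrho(T)x$. Then

$$(1-\varrho(T))A^{-1}x=P^{-1}x\in K\setminus\{0\}.$$

Since $A^{-1}x\in K$ and $K$ is pointed, $\varrho(T)<1$. ∎

Lemmas 3.2 and 3.3 also identify the worst case for the convergence factor.

**Corollary 3.2.** *Let $\Omega$ satisfy (A1), and let $0<r\le1$. Every eigenvalue of $W$ that occurs for a splitting of class $(K,\Omega)$ with $\varrho(H)<r$, for any $n$ and $K$, also occurs for such a splitting with $K=K_3$. In particular, the supremum of $\varrho(W)$ over all these splittings equals its supremum for $K_3$.*

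*Proof.* Apply Lemma 3.2, and then Lemma 3.3 with $\zeta=i$. ∎

The splitting $P^{-1}A=I-P^{-1}R-P^{-1}S$ has the same matrices $W$ and $H$ as the original one. Theorems 3.1 and 3.2 therefore also hold for type I, that is, with $B=P^{-1}R$ and $C=P^{-1}S$.

### 3.2. Explicit conditions and their sharpness

For $0\le a<1$ and $u+v<1$, consider the wedge

$$\Omega(a,u,v)=\{(b,c):\ b+ac\ge u+av,\ \ c+ab\ge v+au\},$$

and put $\kappa=(1-u-v)/(1-a)$. The wedge consists of the points $(u,v)+X(1,-a)+Y(-a,1)$ with $X,Y\ge0$. For $|z|=1$ and $y=|1+z|^2$, expansion gives

$$|z^2-uz-v|^2-\kappa^2|z-a|^2=(4-y)\big[u(1-v)+vy-a\kappa^2\big]. \tag{3.4}$$

**Lemma 3.6.** *Consider a test parabola in $\Omega(a,u,v)$. Let $|\zeta|<1$, $|z|=1$ and $y=|1+z|^2$. If $u(1-v)+vy\ge a\kappa^2$, then*

$$|\Phi_\zeta(z)-(z^2-uz-v)|<|z^2-uz-v| .$$

*In particular, $\Phi_\zeta(z)\ne0$.*

*Proof.* Write the parabola as $(u,v)+X(t)(1,-a)+Y(t)(-a,1)$. Here $X$ and $Y$ are polynomials of degree at most two that are nonnegative on $\mathbb R$. Adding the coordinates gives

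$$(1-a)(X+Y)^\#(\zeta)=1-\delta(1-|\zeta|^2)-u-v<(1-a)\kappa .$$

Since $|1-az|=|z-a|$, Lemma 2.3 yields

$$|\Phi_\zeta(z)-(z^2-uz-v)|=|X(\zeta)(z-a)+Y(\zeta)(1-az)|<\kappa|z-a| .$$

By (3.4), the last quantity is at most $|z^2-uz-v|$. ∎

We call a triple $(a,u,v)$ *good* if $0\le a<1$, $0\le u+v<1$, and

$$|v|<1,\qquad u(1-v)+4\min\{v,0\}\ \ge\ \frac{a(1-u-v)^2}{(1-a)^2}. \tag{3.5}$$

**Theorem 3.3.** (i) *Let $RP^{-1}$ be cross-positive on $K$. Suppose that for every extremal $x$ of $K$ there is a good triple $(a,u,v)$, which may depend on $x$, such that*

$$(R+aS)P^{-1}x\ge_K(u+av)x,\qquad (S+aR)P^{-1}x\ge_K(v+au)x. \tag{3.6}$$

*Then $\varrho(W)<1$ if and only if $\varrho(H)<1$.*

(ii) *Let $0\le a<1$ and $0\le u+v<1$, and suppose that (3.5) fails. Then, for some $n$ and $K=\mathbb R^n_+$, there is a double splitting with $RP^{-1}$ cross-positive that satisfies (3.6) for all $x\in K$ and has $\varrho(H)<1\le\varrho(W)$.*

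*Proof.* (i) Condition (3.6) says that the splitting satisfies $\Omega(a,u,v)$ at $x$. This wedge has property (A1), because $u+v\ge0$.

Condition (3.5) gives $u\ge0$, so $z^2-uz-v$ is stable by (2.2). It also gives $u(1-v)+vy\ge a\kappa^2$ for all $y\in[0,4]$. By Lemma 3.6 and Rouché's theorem, $\Phi_\zeta$ is stable for every test parabola in the wedge and all $|\zeta|<1$. Thus the wedge has property (A3) by Lemma 3.1, and Lemma 3.4 applies.

(ii) If $|v|\ge1$, take $n=1$, $P=1$, $R=u$ and $S=v$.

Otherwise $u(1-v)+vy<a\kappa^2$ for some $y\in[0,4)$. By (3.4), the function

$$\varphi(z)=\frac{z^2-uz-v}{z-a}$$

has modulus less than $\kappa$ at a point of the unit circle. The same is then true on a nonempty open subset of $\{|z|>1\}$. Since $\varphi$ is an open map, there is $z$ with $|z|>1$ and $\varphi(z)=s\nu$, where $0<s<\kappa$ and $\nu^n=1$ for some $n$.

Let $N$ be the cyclic permutation matrix of order $n$, and put

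$$P=I,\qquad R=uI+sN,\qquad S=vI-asN. \tag{3.7}$$

Then $R$ is cross-positive, (3.6) holds, and $\varrho(H)=u+v+(1-a)s<1$. As $\nu$ is an eigenvalue of $N$, formula (2.1) shows that $z$ is an eigenvalue of $W$. ∎

The following special case contains [10, Theorem 3.1], which corresponds to $\tau=0$ at every extremal.

**Corollary 3.3.** *Suppose that for every extremal $x$ of $K$ there is $\tau=\tau(x)\in[0,1)$ with*

$$RP^{-1}x\ge_K\frac{4\tau}{1+\tau}\,x,\qquad SP^{-1}x\ge_K-\tau x .$$

*Then (1.2) and the conclusions of Corollary 3.1 hold. For no fixed $\tau\in(0,1)$ can $4\tau/(1+\tau)$ be replaced by a smaller number, even if only orthants are considered.*

*Proof.* The triple $\big(0,\,4\tau/(1+\tau),\,-\tau\big)$ is good, with equality in the second condition of (3.5). Its wedge satisfies (A1) and (A3) by the preceding proof, and (A2) because $a=0$. Hence Theorem 3.1 and Corollary 3.1 apply. For $0<\tau<1$, apply Theorem 3.3(ii) with $a=0$, $v=-\tau$ and any $u$ in the interval $\tau\le u<4\tau/(1+\tau)$. ∎

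For orthants the characterization involves only the points of $\Omega$ and its recession cone. If $\Omega$ satisfies (A1) and (A2), this cone contains $\mathbb R^2_+$ and lies in $\{b\ge0,\ b+c\ge0\}$. It is therefore generated by $(0,1)$ and $(1,-a_\Omega)$ for some $a_\Omega\in[0,1]$.

**Theorem 3.4.** *For a region $\Omega$ the following are equivalent:*

(a) *(1.2) holds for every $n$ and every double splitting of class $(\mathbb R^n_+,\Omega)$;*

(b) *$\Omega$ satisfies (A1) and (A2), and $(a_\Omega,u,v)$ is a good triple for every $(u,v)\in\Omega$ with $u+v<1$.*

*Proof.* Assume (b), and let $\Lambda$ be the recession cone of $\Omega$. At the extremal $e_j$, condition (3.1) says that $(u,v)=(B_{jj},C_{jj})$ lies in $\Omega$ and that $(B_{ij},C_{ij})\in\Lambda$ for $i\ne j$. So the splitting satisfies the region $(u,v)+\Lambda$ at $e_j$.

This region inherits (A1) and (A2) from $\Omega$. If $u+v\ge1$, it contains no test parabola. If $u+v<1$, it lies in $\Omega(a_\Omega,u,v)$, and so inherits (A3) from that wedge. Theorem 3.1 gives (a).

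Assume (a). The cone $K_2$ is linearly isomorphic to $\mathbb R^2_+$, so Lemma 3.5 gives (A1) and (A2). Let $(u,v)\in\Omega$ with $u+v<1$. If $a_\Omega=1$, then the scalar splitting $P=1$, $R=u+s$, $S=v-s$ contradicts (a) for large $s$. Hence $a_\Omega<1$.

For $a=a_\Omega$, both splittings in the proof of Theorem 3.3(ii) are of class $(\mathbb R^n_+,\Omega)$. For (3.7), this holds because $(u,v)\in\Omega$ and $(1,-a)\in\Lambda$. Hence (3.5) must hold. ∎

In Corollary 3.3, the weaker bound on $S$ is accompanied by a stronger bound on $R$. The last theorem shows that this is unavoidable when all cones are considered.

**Theorem 3.5.** *If an admissible region $\Omega$ contains a point $(0,c^*)$ with $c^*<1$, then $\Omega\subseteq\mathbb R^2_+$.*

*Proof.* Let $(b,c)\in\Omega$ with $\delta=1-b-c>0$. The test parabola $(b+\delta t^2,c)$ passes. Hence $c<1$ by (3.2), and $(1-c)b\ge0$ by (3.3) with $y=0$. Thus $b\ge0$.

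If any point of $\Omega$ had $b<0$, the segment joining it to $(0,c^*)$ would contain a point with $b<0$ and $b+c<1$. Therefore $b\ge0$ throughout $\Omega$.

Suppose now that $(b',-\mu)\in\Omega$ with $\mu>0$. Then $b'>0$ by (A1). Increasing $c^*$ if necessary, we may assume that $0<c^*<1$. With $\alpha=(c^*+\mu)/b'$, the region $\Omega$ contains

$$\Omega'=\{(b,c):\ b\ge0,\ \ c\ge-\mu,\ \ \alpha b+c\ge c^*\}.$$

Put $r=(1-c^*)/2$. For a nonreal $z$ of modulus one sufficiently close to $-1$, we have

$$|(1-r)z^2+\mu|<1-r+\mu,\qquad |\alpha rz+(1-r)z^2-c^*|<\alpha r+1-r-c^* .$$

The first inequality holds because $z^2\ne1$. The second holds by continuity, since at $z=-1$ it reads $|1-\alpha|r<(1+\alpha)r$.

Consequently, for small $\eta>0$, the splitting

$$P=I,\qquad R=M(rz,r),\qquad S=M\big((1-r)z^2,\,1-r-\eta\big)$$

is of class $(K_3,\Omega')$, and hence of class $(K_3,\Omega)$. By (A1), $H\ge_{K_3}0$, so $\varrho(H)=1-\eta$. However, $z^2=(rz)z+(1-r)z^2$, so $z$ is an eigenvalue of $W$. This contradicts Theorem 3.2. ∎

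## 4. Examples

The first example shows that the second step can now improve the convergence factor.

**Example 4.1.** Let $A=P-V$ and $0<\tau<1$, and put $R=V+\tau P$ and $S=-\tau P$. Then (1.1) is the one-step scheme with the added momentum term $\tau(x^k-x^{k-1})$. Corollary 3.3 gives (1.2) whenever

$$VP^{-1}\ge_K\frac{\tau(3-\tau)}{1+\tau}\,I .$$

Take $\tau=1/3$, $K=K_3$, $P=I$ and $V=\operatorname{diag}(2/3,2/3,5/6)$. The characteristic polynomial of $W$ is

$$(z^2-z+\tfrac13)^2(z-\tfrac12)(z-\tfrac23).$$

Thus $\varrho(W)=2/3<5/6=\varrho(H)$, which is impossible under (1.3).

The next example shows that Theorem 3.1 is stronger than its version with a single region.

**Example 4.2.** Let $K=K_3$ and

$$B_0=\frac15\begin{pmatrix}0&0&0\\0&0&0\\4&0&4\end{pmatrix},\qquad C_0=\frac15\begin{pmatrix}-1&0&0\\0&-1&0\\-1&0&0\end{pmatrix}.$$

Up to scaling, the extremals are $x=(\cos\theta,\sin\theta,1)^\top$, and they satisfy $e_3\ge_Kx/2$. With $\tau(x)=(1+\cos\theta)/10$, we get

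$$B_0x=\tfrac45(1+\cos\theta)e_3\ge_K4\tau(x)x,\qquad C_0x=-\tfrac15x+\tfrac15(1-\cos\theta)e_3\ge_K-\tau(x)x .$$

Corollary 3.3 therefore applies to every splitting with $RP^{-1}\ge_KB_0$ and $SP^{-1}\ge_KC_0$.

Suppose that the splitting $P=I$, $R=B_0$, $S=C_0$ is of class $(K_3,\Omega)$. Taking $\theta=\pi$ and $f=(-1/2,0,1/2)^\top$ in (3.1) gives $(0,0)\in\Omega$. Taking $\theta=0$ gives a point of $\Omega$ with $c=-1/5$. By Theorem 3.5, $\Omega$ is not admissible.

The answers for orthants and for general cones differ.

**Example 4.3.** Consider the conditions

$$RP^{-1}\ge_K0,\qquad (R+4S)P^{-1}\ge_K0,\qquad SP^{-1}\ge_K-\tfrac13I ,$$

which are strictly weaker than (1.3). Their region $\Omega$ satisfies (A1) and (A2), and $a_\Omega=0$. If $(u,v)\in\Omega$ and $u+v<1$, then $|v|<1$ and $u(1-v)+4\min\{v,0\}\ge0$. By Theorem 3.4, the conditions imply (1.2) for every orthant.

On the other hand, $\Omega$ contains $(0,0)$ and $(4/3,-1/3)$. By Theorems 3.5 and 3.2, the conditions do not imply (1.2) for $K_3$.

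Finally, the admissible regions are not exhausted by the subregions of good wedges.

**Example 4.4.** Let

$$\Omega=\{(b,c):\ b\ge\tfrac1{112},\ \ c\ge-\tfrac13,\ \ b+2c\ge\tfrac74\}.$$

Conditions (A1) and (A2) hold, and every test parabola satisfies (3.2). The region lies in both $\Omega(0,\frac1{112},-\frac13)$ and $\Omega(\frac12,0,\frac78)$. Lemma 3.6 applies to the first wedge for $y\le1/28$ and to the second for $y\ge1/28$. By Lemma 3.1, $\Omega$ is admissible.

Suppose that $\Omega\subseteq\Omega(a,u,v)$ for a good triple. Since $s/(1-s)^2$ increases on $[0,1)$, condition (3.5) gives $a\le u/(1-v)$, that is, $a\le u+av$. The point $(\frac1{112},\frac{195}{224})\in\Omega$ then yields $a\le u+av\le2/29$.

The point $(\frac{29}{12},-\frac13)\in\Omega$ yields $v\le v+au\le-1/6$. Now (3.5) gives $u\ge2|v|$. Hence $u+av\ge|v|\ge1/6$, a contradiction.

## 5. Concluding remarks

The results can be summarized as follows.

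- A system of bounds $(\alpha R+\beta S)P^{-1}\ge_K\gamma I$ with $\alpha,\beta\ge0$ guarantees (1.2) for all proper cones if and only if its region is admissible. The cone $K_3$ alone decides this question.

- Admissible bounds may vary from one extreme ray to another. The resulting class strictly contains the double $K$-weak splittings of type II and includes schemes with $\varrho(W)<\varrho(H)$. When $P^{-1}\ge_K0$, convergence in this class is equivalent to $K$-monotonicity of $A$.

- For orthants, the exact answer is given by the inequality (3.5), and it allows strictly more regions.

The necessity statements concern whole classes of splittings. An individual splitting, or a particular cone, may satisfy (1.2) for other reasons. Bounds with a negative coefficient $\alpha$ or $\beta$, and schemes with more than two steps, are not treated here.
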